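# A BASIS CHANGE RULE THAT MAKES THE KALLIO–PORTEUS METHODS FINITE WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

Kallio and Porteus introduced a class of linear programming methods that keep a basis and may change many nonbasic variables at once. They proved finite convergence for nondegenerate problems with an optimal solution, when the directions come from finite sets. We replace their rule for changing the basis by a ratio test on the reduced costs, with lexicographic resolution of degeneracy, and remove all three assumptions. With $m$ independent equations and $n$ variables, every method then stops within $\binom{n+1}{m+1}$ iterations from any feasible solution, and within $\binom{n}{m}$ iterations from a feasible basis and its basic solution. Examples show that the original rules admit no such bound and can converge to a nonoptimal point under degeneracy. A further example shows that an arbitrary choice of entering variable can fail even without degeneracy, which settles a question left open by Kallio and Porteus.

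*Key words:* Linear Programming, Reduced Gradient Method, Feasible Direction, Degeneracy, Finite Convergence.

## 1. Introduction

We study the linear program (LP):

$$\begin{aligned} &\text{maximize} && cx,\\ &\text{subject to} && Ax=b,\quad x\ge 0, \end{aligned}$$

in which $A$ is a real $m\times n$ matrix of rank $m$. As in [9], a vector with $Ax=b$ is called a *system solution*, and one with $Ax=0$ a *homogeneous solution*. We suppose that a feasible solution is given and that arithmetic is exact.

The methods of Kallio and Porteus [9] carry a feasible solution and a basis, and they allow nonbasic variables to be positive. An iteration moves any number of nonbasic variables, each in the sense favored by its reduced cost, as far as feasibility permits. If only basic variables block the move, one of them is exchanged for a positive nonbasic variable, chosen from an ordered list. The simplex method and the reduced gradient method [18] are obtained from particular choices of direction.

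Theorem 8 of [9] states that every such method is finite, provided that (LP) is nondegenerate, that it has an optimal solution, and that the directions are drawn from finite sets. The proof examines the limit of the iterates and gives no bound on their number. The authors leave open whether the entering variable could be chosen arbitrarily.

We keep their steps, allow all their directions, and change only the choice of the entering and leaving variables. Our main result, Theorem 8 below, is that every method then finds an optimal solution or an unbounded ray within

$$\binom{n+1}{m+1}$$

iterations. The problem may be degenerate or unbounded, and the directions may be selected in any way from the infinite set of admissible ones. If the method starts from a feasible basis and its basic solution, no basis is used twice. The whole class then obeys the classical bound $\binom nm$ for the lexicographic simplex method.

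A change of rule is needed for this. The Appendix gives a degenerate problem on which the reduced gradient method, with either ordering proposed in [9], converges to a nonoptimal point. Every step there is positive and has a unique blocking variable, so no tie-breaking rule for the leaving variable can help. The Appendix also shows that these orderings admit no bound in terms of $m$ and $n$ on nondegenerate problems, and that the theorem of [9] becomes false if the entering variable is chosen arbitrarily.

## 2. Preliminaries

A *basis index* $\beta$ is a set of indices of $m$ independent columns of $A$. We write $B$ for the matrix of these columns and $\sim\beta$ for the set of nonbasic variables. For $j\in\sim\beta$, let $z^j$ be the homogeneous solution whose $j$th component is one and whose other nonbasic components are zero. Let $Z$ be the matrix with columns $z^j$.

Let $y$ be the basic solution, that is, the system solution that vanishes on $\sim\beta$. It need not be feasible. The *reduced costs* and the *value* of the basis are

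$$r_j:=cz^j\quad (j\in\sim\beta),\qquad v:=cy .$$

Every system solution $x$ satisfies

$$x=y+\sum_{j\in\sim\beta}x_jz^j,\qquad cx=v+\sum_{j\in\sim\beta}r_jx_j. \tag{1}$$

Following [9], we call (LP) *nondegenerate* if $B^{-1}b$ has no zero component for any basis $B$, feasible or not. The next two lemmas are standard.

**Lemma 1.** *Let $l\in\beta$, $e\in\sim\beta$ and $z^e_l\ne0$, and put $t:=r_e/z^e_l$. Then $\beta':=\beta\cup\{e\}-\{l\}$ is a basis index, and its reduced costs and value are*

$$r'_j=r_j-tz^j_l\quad(j\in\sim\beta,\ j\neq e),\qquad r'_l=t,\qquad v'=v-ty_l. \tag{2}$$

**Proof.** When column $e$ is expressed in the basis $\beta$, column $l$ has the nonzero coefficient $-z^e_l$. Hence $\beta'$ is a basis index. The vectors

$$z^j-(z^j_l/z^e_l)z^e,\qquad z^e/z^e_l,\qquad y-(y_l/z^e_l)z^e$$

have the properties that define $z^j$, $z^l$ and $y$ for $\beta'$. Multiplying them by $c$ gives (2). ∎

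**Lemma 2** (Charnes [2]). *Let $B_0$ be a basis and $b(\epsilon):=b+B_0(\epsilon,\epsilon^2,\dots,\epsilon^m)^{\mathrm T}$. The problem with right-hand side $b(\epsilon)$ is nondegenerate for all sufficiently small $\epsilon>0$.*

**Proof.** For any basis $B$, the matrix $B^{-1}B_0$ has no zero row. Each component of $B^{-1}b(\epsilon)$ is therefore a nonzero polynomial in $\epsilon$. There are finitely many such polynomials, and each has finitely many roots. ∎

## 3. The admissible directions

A *state* is a pair $(x,\beta)$ consisting of a feasible solution and a basis index. No relation between the two is assumed. A direction is a vector $w=(w_j)_{j\in\sim\beta}$, and it moves $x$ along $Zw$. We call $w$ *admissible* at $(x,\beta)$ if

- (W1) $w_j=0$ whenever $x_j=0$ and $r_j\le0$;
- (W2) $w_j\ge0$ whenever $r_j\ge0$;
- (W3) $cZw=\sum_j r_jw_j>0$.

In [9] a direction must satisfy (W3), must have $w_j\ge0$ when $x_j=0$, and must have $r_jw_j>0$ when $w_j\neq0$. These requirements imply (W1) and (W2), so every direction allowed there is admissible here. We do not restrict $w$ to a finite set, and it may depend on the whole history of the computation.

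**Lemma 3.** *No direction is admissible at $(x,\beta)$ if and only if*

$$r_j\le0\quad\text{and}\quad r_jx_j=0\qquad\text{for all }j\in\sim\beta. \tag{3}$$

*In that case $x$ is optimal.*

**Remark.** This is the stopping test of [9].

**Proof.** If $r_j>0$, the $j$th unit vector is admissible. If $r_j<0<x_j$, its negative is admissible. Conversely, if (3) holds, then (W1) forces $w_j=0$ whenever $r_j\ne0$, so (W3) fails. Finally, (1) and (3) give $cx=v$, and $c\bar x\le v$ for every feasible $\bar x$. ∎

Our analysis follows the set of nonbasic variables that it would pay to decrease:

$$D(x,\beta):=\{j\in\sim\beta\mid x_j>0,\ r_j<0\}.$$

We say that a variable *drops to zero* in a step if it is positive before the step and zero after it.

**Lemma 4.** *Let $w$ be admissible at $(x,\beta)$, and let $\bar x=x+\theta Zw$ be feasible, with $\theta\ge0$. Every $j$ with $w_j<0$ belongs to $D(x,\beta)$. Moreover $D(\bar x,\beta)\subseteq D(x,\beta)$, and the inclusion is strict if a nonbasic variable drops to zero.*

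**Proof.** If $w_j<0$, then $r_j<0$ by (W2), and hence $x_j>0$ by (W1). If $r_j<0$ and $x_j=0$, then $\bar x_j=0$ by (W1), which gives the inclusion. A nonbasic variable that drops to zero has $w_j<0$, so it lies in $D(x,\beta)$ but not in $D(\bar x,\beta)$. ∎

## 4. The class of methods

A step cannot enlarge $D$. We choose the entering variable so that a basis change cannot enlarge it either.

Let $(x,\beta)$ be a state, and let $l\in\beta$, with $x_l=0$, be the leaving variable. The *candidates* are those of [9]:

$$C:=\{j\in\sim\beta\mid x_j>0,\ z^j_l\ne0\}.$$

For $j\in C$, put $t_j:=r_j/z^j_l$.

**Rule E.**

(a) If some candidate has $r_j=0$, let any such candidate enter.

(b) Otherwise, define a sign $\sigma$ by

$$\sigma:=\begin{cases}\operatorname{sign}t_g & \text{if } C\cap D(x,\beta)\ne\emptyset \text{ and } g \text{ is its smallest element},\\[2pt] \operatorname{sign}\sum_{j\in C}z^j_lx_j & \text{if } C\cap D(x,\beta)=\emptyset.\end{cases}$$

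Among the candidates with $\sigma t_j>0$, let any one with the smallest $|t_j|$ enter.

The *plain form* of a method, which is meant for nondegenerate problems, has the following steps. An *iteration* is a pass that begins at 2°, including the pass in which the method stops.

1°. Start from any state $(x,\beta)$.

2°. If (3) holds, stop: $x$ is optimal. Otherwise select any admissible $w$ and put $d:=Zw$.

3°. If $d\ge0$, stop: (LP) is unbounded along $d$. Otherwise put $\theta:=\min\{x_i/(-d_i)\mid d_i<0\}$ and replace $x$ by $x+\theta d$.

4°. (i) If a nonbasic variable has dropped to zero, keep $\beta$ and go to 2°.

(ii) Otherwise take any $l\in\beta$ with $x_l=0$, and choose $e$ by Rule E, applied to the new $x$. Replace $\beta$ by $\beta\cup\{e\}-\{l\}$ and go to 2°.

In case 4°(ii), every index that attains the minimum in 3° is basic. Indeed, a nonbasic one would have been positive before the step, by Lemma 4, and so would have dropped to zero. A leaving variable therefore exists.

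The *lexicographic form* is meant for all problems. Along with $x$ it carries a vector $x(\epsilon)$ of polynomials of degree at most $m$, with $x(0)=x$. Polynomials are compared by their values for all sufficiently small $\epsilon>0$, that is, lexicographically by their coefficients. No numerical value of $\epsilon$ is used. Steps 2° and 3°, and the test that separates 4°(i) from 4°(ii), are unchanged and refer to $x$. There are two modifications.

- In 1° and in 4°(i), *reset* $x(\epsilon)$. Put $x_j(\epsilon):=x_j$ for nonbasic $j$, and $x_i(\epsilon):=x_i+\epsilon^k$ if $i$ is the $k$th element of $\beta$.
- In 4°(ii), let $l$ attain $\theta(\epsilon):=\min\{x_i(\epsilon)/(-d_i)\mid d_i<0\}$, where $x(\epsilon)$ is still the vector from before the step. Replace $x(\epsilon)$ by $x(\epsilon)+\theta(\epsilon)d$. Then apply Rule E with $x(\epsilon)$ in place of $x$.

Since $\theta(0)=\theta$, the identity $x(0)=x$ is preserved. Also $l$ attains the minimum in 3°, so it is basic and its new value is zero. The vector $x(\epsilon)$ remains nonnegative and satisfies $Ax(\epsilon)=b(\epsilon)$, where $B_0$ in Lemma 2 is the basis at the latest reset. The entering variable has $x_e(\epsilon)>0$, but it may have $x_e=0$, as in a degenerate simplex pivot.

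## 5. Proof of finite convergence

Lemmas 5–7 concern nondegenerate problems. They show that Rule E can be carried out, that $D$ never grows, and that no basis recurs while $D$ is unchanged. None of them involves a limit of the iterates, and for this reason they can be applied to the perturbed problem in Theorem 8.

**Lemma 5.** *Let (LP) be nondegenerate, let $(x,\beta)$ be a state, and let $l\in\beta$ with $x_l=0$. Then Rule E selects a candidate $e$, and $\beta'=\beta\cup\{e\}-\{l\}$ satisfies $D(x,\beta')\subseteq D(x,\beta)$.*

**Remark.** The proof shows that the basis change never reverses the sign of the reduced cost of a positive nonbasic variable.

**Proof.** Component $l$ of (1) gives

$$\sum_{j\in C}z^j_lx_j=-y_l\ne0. \tag{4}$$

In case (a) a candidate is selected. In case (b), all $t_j$ are nonzero, $\sigma=\pm1$, and we must find a candidate with $\sigma t_j>0$. If $C$ meets $D(x,\beta)$, then $g$ is one. If it does not, every candidate has $r_j>0$. Some term of the sum in (4) has the sign $\sigma$ of that sum, and the corresponding candidate has $\sigma t_j>0$.

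Put $t:=t_e$, and let $j\in\sim\beta'$ have $x_j>0$. Then $j\ne l$, so $j\in\sim\beta$ and $j\neq e$. If $t=0$ or $z^j_l=0$, then $r'_j=r_j$ by (2). Otherwise case (b) applies, $j$ is a candidate, and

$$r'_j=(1-t/t_j)\,r_j. \tag{5}$$

If $t$ and $t_j$ have opposite signs, the factor in (5) exceeds one. If they have the same sign, then $|t|\le|t_j|$ and the factor is nonnegative. In all cases, $r'_j<0$ implies $r_j<0$. ∎

**Lemma 6.** *In the setting of Lemma 5, suppose that $D(x,\beta')=D(x,\beta)=\{j_1,\dots,j_k\}$, where $k\ge0$ and $j_1<\dots<j_k$. Put*

$$\phi(\beta):=(r_{j_1},\dots,r_{j_k},v),\qquad \phi(\beta'):=(r'_{j_1},\dots,r'_{j_k},v').$$

*In case (a) of Rule E, $\phi(\beta')=\phi(\beta)$. In case (b), $\phi(\beta')$ is lexicographically greater than $\phi(\beta)$.*

**Remark.** Once the set $D$ is fixed, $\phi$ depends only on the basis. It therefore records progress however short the steps are.

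**Proof.** Let $t:=t_e$ and $D:=D(x,\beta)$. In case (a), $t=0$ and (2) gives the claim.

In case (b), suppose first that $C\cap D\neq\emptyset$. An element $j<g$ of $D$ is positive but is not a candidate. Hence $z^j_l=0$ and $r'_j=r_j$. Since $g\in D(x,\beta')$, we have $g\ne e$, so (5) applies to $g$. As $t/t_g>0$ and $r_g<0$, it gives $r'_g>r_g$.

Suppose next that $C\cap D=\emptyset$. Then $z^j_l=0$, and so $r'_j=r_j$, for all $j\in D$. By (4), $t$ has the sign of $-y_l$. Thus $v'=v-ty_l>v$. ∎

**Lemma 7.** *Let (LP) be nondegenerate, and let $(x^0,\beta^0),\dots,(x^K,\beta^K)$, with $K\ge1$, be the states at the start of consecutive iterations of the plain form. Put $D^k:=D(x^k,\beta^k)$. Then $D^0\supseteq D^1\supseteq\dots\supseteq D^K$. If $D^0=D^K$, then $\beta^0\ne\beta^K$.*

**Proof.** By Lemmas 4 and 5,

$$D^{k+1}\subseteq D(x^{k+1},\beta^k)\subseteq D^k\qquad(0\le k<K).$$

Suppose that $D^0=D^K$ and $\beta^0=\beta^K$. All these inclusions are then equalities. By Lemma 4, each of the $K$ iterations changes the basis, and Lemma 6 applies to each change with the same set $D$. Since $\phi(\beta^0)=\phi(\beta^K)$, every change falls under case (a) of Rule E and has $t=0$.

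Let $l$ be the variable that leaves in the first change. Immediately afterwards its value is zero, and by (2) so is its reduced cost. In the next step (W1) holds it at zero, so it is not a candidate. The next basis change has $t=0$ and leaves its reduced cost at zero. By induction $l$ remains nonbasic throughout. Thus $l\in\beta^0$ and $l\notin\beta^K$, a contradiction. ∎

**Theorem 8.** *Let $(x^0,\beta^0)$ be any state of (LP), which may be degenerate or unbounded, and let $s:=|D(x^0,\beta^0)|$. Whatever admissible directions are selected, the lexicographic form stops with an optimal solution or an unbounded ray after at most*

$$\sum_{i=0}^{s}\binom{n-i}{m}\ \le\ \binom{n+1}{m+1} \tag{6}$$

*iterations. If $s=0$, and in particular if $x^0$ is the basic solution of $\beta^0$, then no basis is used twice and the bound is $\binom nm$. If (LP) is nondegenerate, the same statements hold for the plain form.*

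**Proof.** Rule E can always be carried out. For the plain form this is Lemma 5. For the lexicographic form it is Lemma 5 applied, for small $\epsilon$, to the problem of Lemma 2. A stop in 2° gives an optimal solution by Lemma 3. A stop in 3° gives an unbounded ray by (W3).

Let $(x^k,\beta^k)$ be the state at the start of iteration $k=0,1,\dots$. In the plain form put $D^k:=D(x^k,\beta^k)$. In the lexicographic form put $D^k:=D(x^k(\epsilon),\beta^k)$, with positivity understood in the sense of polynomials. In both cases $|D^0|=s$. We claim that

$$D^{k+1}\subseteq D^k\ \text{ for all }k,\qquad\text{and the pairs }(D^k,\beta^k)\text{ are distinct.} \tag{7}$$

For the plain form, (7) follows from Lemma 7. Consider the lexicographic form.

Suppose that iteration $k$ ends in 4°(i). The reset leaves the nonbasic variables unperturbed, and $x^k_j>0$ implies $x^k_j(\epsilon)>0$. Hence Lemma 4 gives

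$$D^{k+1}=D(x^{k+1},\beta^k)\subsetneq D(x^k,\beta^k)\subseteq D^k. \tag{8}$$

Now take any finite sequence of consecutive iterations that all end in 4°(ii). They share one right-hand side $b(\epsilon)$, and they involve finitely many comparisons of polynomials. Fix a number $\epsilon>0$ so small that Lemma 2 applies and that all these comparisons, including the signs of all the $x^k_j(\epsilon)$, agree with the numerical ones. The iterations are then iterations of the plain form for the nondegenerate problem with right-hand side $b(\epsilon)$, for the following reasons.

- The direction $w$ is admissible at $(x^k(\epsilon),\beta^k)$. The reduced costs do not depend on the right-hand side, and $x^k_j(\epsilon)=0$ implies $x^k_j=0$.
- The step $\theta(\epsilon)$ is the one that 3° prescribes for the perturbed problem.
- No nonbasic variable drops to zero in the perturbed problem. If $w_j<0$, then $x^k_j>0$ by Lemma 4. Since 4°(i) did not occur, $x^{k+1}_j>0$, and hence $x^{k+1}_j(\epsilon)>0$.
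- The leaving variable has $x^{k+1}_l(\epsilon)=0$, and the entering variable is chosen by Rule E at $x^{k+1}(\epsilon)$.

Lemma 7 therefore applies to every such sequence. Together with (8), it gives the inclusions in (7). If $k<k'$ and $D^k=D^{k'}$, then by (8) the iterations $k,\dots,k'-1$ all end in 4°(ii), and Lemma 7 gives $\beta^k\ne\beta^{k'}$. This proves (7).

The sets $D^k$ are nested, so at most one set of each size $i\in\{0,\dots,s\}$ occurs. The basis indices that accompany a set of size $i$ are distinct and are disjoint from it. There are at most $\binom{n-i}{m}$ of them, and summing over $i$ gives the left side of (6). The inequality in (6) holds because $s\le n-m$ and $\sum_{i=0}^{n-m}\binom{n-i}{m}=\binom{n+1}{m+1}$. If $s=0$, every $D^k$ is empty, and (7) says that the bases are distinct. ∎

## 6. Discussion

The closest earlier result is the theorem of Kallio and Porteus [9]. Huard [7] gives another basis change rule, for the reduced gradient method in the nondegenerate case, and Kallio and Orchard-Hays [8] report experiments with methods of the class. Dembo and Klincewicz [4] treat degeneracy in reduced gradient algorithms by ensuring that the computed direction is feasible. We know of no earlier result that covers the whole class under degeneracy, or that bounds its iterations in terms of $m$ and $n$.

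Several of our ingredients are classical. The perturbation is that of Charnes [2] and of Dantzig, Orden and Wolfe [3], carried here by nonbasic variables as well as basic ones. The ratios $t_j$ are those of Lemke's dual method [12]. Dual ratio tests are combined with feasible solutions that need not be basic in the adaptive method of Gabasov, Kirillova and Kostyukova [5] and in exterior point simplex algorithms [14, 15]. Those exterior point algorithms, like the method of Anstreicher and Terlaky [1], also pass through infeasible bases. Each of these algorithms prescribes its own direction. Rule E restricts the ratio test to the positive variables and chooses the side $\sigma$ on which it is made. These two features allow the direction to be chosen afresh, and arbitrarily, at every iteration.

Much smaller bounds are known for specially chosen directions. Examples are the data-dependent bound of Kitahara and Mizuno [10] for the simplex method and the polynomially short circuit walks of Natura [13]. A bound for the whole class cannot be polynomial under any rule that selects among the candidates. On a nondegenerate problem, a method that starts from a feasible basis and its basic solution, and moves one variable at a time, has a single candidate at each iteration. It can thus follow any increasing edge path. For $n=2m$, the examples of Klee and Minty [11] have such a path through $2^m$ vertices, while our bound is $\binom{2m}{m}<4^m$. For $m=2$ there are such paths through $\lfloor n^2/4\rfloor$ vertices [6] (see also [16]), so the bound $\binom n2$ is within a factor of two of the best possible. We do not claim that (6) is sharp in general.

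Given the reduced costs and row $l$ of $Z$, Rule E takes $O(n)$ operations. The lexicographic form adds $O(mn)$ operations per iteration. Since Theorem 8 allows any starting state, the rule can also serve as a safeguard: another rule may be used for any finite number of iterations before changing to this one. We have not studied its behavior under rounding error.

## Appendix. Examples where other entering rules fail

The reduced gradient method [17, 18] takes $w_j=0$ if $x_j=0$ and $r_j\le0$, and $w_j=r_j$ otherwise. (The first line of formula (6) in [9] has a minus sign that conflicts with condition 1\*(iii) there. We read it as a misprint.)

Two entering rules are proposed in [9]. The *chronological rule* keeps a list of the nonbasic variables, selects the first candidate, and puts the leaving variable last. The *largest value rule* selects a candidate of largest current value.

**Proposition 9.** *Let the reduced gradient method be run with steps 1°–4° of the plain form, but with Rule E replaced as follows.*

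(i) *There is a degenerate problem with $m=3$, $n=7$ on which, from a suitable state, both rules of [9] produce an infinite sequence that converges to a nonoptimal point. Every step is positive and has a unique blocking variable.*

(ii) *For every $K$ there is a nondegenerate problem with $m=3$, $n=7$ on which, from a suitable state, both rules take at least $K$ iterations.*

(iii) *There is a nondegenerate problem with $m=3$, $n=12$ on which, from a suitable state, some choice among the candidates produces an infinite sequence that converges to a nonoptimal point.*

*All these problems have optimal solutions, and their data and starting points are rational.*

**Proof.** Index vectors in $\mathbf R^6$ by $0,\dots,5$ modulo 6, and let $S$ be the cyclic shift, $(Su)_{i+1}=u_i$. Put

$$H:=\begin{pmatrix}-1&2&-2&1&0&0\\-2&3&-2&0&1&0\\-2&2&-1&0&0&1\end{pmatrix},\qquad f:=(1,0,0,1,2,2).$$

The null space of $H$ is spanned by $f$, $Sf$ and $S^2f$, and it contains $S^3f$. It is therefore invariant under $S$. It also contains $\frac12(f+S^3f)=(1,\dots,1)$. Adding the rows of $H$ shows that the solutions of $Hu=b$ satisfy

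$$\sum_iu_i=6u_0-6u_1+6u_2+\text{constant}. \tag{9}$$

Each problem below is feasible and has a nonpositive objective function on its feasible set, so it has an optimal solution.

(i) With $p\in\mathbf R^6$ and $q\in\mathbf R$, consider

$$\text{maximize}\ \ -\sum_ip_i-q,\qquad\text{subject to}\ \ Hp=0,\quad p\ge0,\quad q\ge0.$$

Start from $p=f$, $q=1$, with $p_3,p_4,p_5$ basic and with the list $(p_0,p_1,p_2,q)$. By (9) the reduced costs are $(-6,6,-6,-1)$. Thus $q$ decreases at rate one, and $p$ moves along

$$(-6,\,6,\,0,\,-18,\,-30,\,-24).$$

The unique blocking variable is $p_3$, at $\theta=1/18$, and the new point has

$$p=\tfrac13(2,1,0,0,1,2)=\tfrac13Sf.$$

The candidates are $p_0$ and $p_1$, and both rules select $p_0$.

The shift $S$ preserves the objective function and the set of homogeneous solutions. By induction, iteration $k$ starts from $p=3^{-k}S^kf$, with $p_k,p_{k+1},p_{k+2}$ nonbasic and listed in that order, and it has $\theta=3^{-k}/18$. The variable $q$ has a zero column and is never a candidate. The steps sum to $1/12$, so $q$ never blocks and tends to $11/12$. The limiting objective value is $-11/12$, whereas the optimal value is $0$.

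(ii) Replace $Hp=0$ by $Hp=b$, and add $b$ to the starting values of $(p_3,p_4,p_5)$. In (i), the only zero variables at the start of iteration $k$ are the nonbasic variables $p_{k+1}$ and $p_{k+2}$. These remain exactly zero for small $b$, as long as the same basis changes are made. The directions are then the same as in (i), and the iterates depend continuously on $b$. All the remaining decisions in the first $K$ iterations of (i) rest on strict inequalities. Hence the first $K$ basis changes are the same for all sufficiently small $b$.

Choose such a $b$ that is rational and lies outside the finitely many subspaces spanned by two columns. The problem is then nondegenerate.

(iii) For $p,h\in\mathbf R^6$, use the abbreviation $u_i:=5p_i-4h_i+h_{i+1}$, and consider

$$\text{maximize}\ \ -5\sum_ip_i-2\sum_ih_i,\qquad\text{subject to}\ \ Hu=b,\quad p\ge0,\quad h\ge0.$$

Start with $p_3,p_4,p_5$ basic, from

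$$p=\bar f:=(100,\,0,\,0,\,192,\,332,\,300)$$

and a rational $h$ whose components all exceed 40. Define $b$ so that this point is feasible. The map $h\mapsto(-4h_i+h_{i+1})_i$ is invertible and $H$ has rank 3. We may therefore choose $h$ so that $b$ lies in no subspace spanned by two columns, and the problem is nondegenerate.

The objective function equals $-\sum_i u_i-5\sum_i h_i$. By (9), the reduced costs are

$$(-30,30,-30)\ \text{ for }(p_0,p_1,p_2),\qquad(19,-35,25,-11,-5,-5)\ \text{ for }h.$$

The variable $p_2$ stays at zero, so $(u_0,u_1,u_2)$ changes at the rates $(-261,315,-111)$. The equations $Hu=b$ give the rates $(-1113,-1689,-1263)$ for $(u_3,u_4,u_5)$. It follows that $p$ moves along

$$\tfrac65\,(-25,\,25,\,0,\,-192,\,-284,\,-217).$$

The unique blocking variable is $p_3$, at $\theta=5/6$, and the new point has

$$p=(75,25,0,0,48,83)=\tfrac14S\bar f.$$

The variable $p_0$ is a candidate, and we let it enter.

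Shifting $p$ and $h$ together preserves the objective function and the set of homogeneous solutions. So, as long as $h>0$, the construction repeats: iteration $k$ starts from $p=4^{-k}S^k\bar f$, has $\theta=\frac56\,4^{-k}$, and lets $p_k$ enter. The steps sum to $10/9$. Each $h_i$ therefore changes by at most $35\cdot10/9<39$ in total, and it remains greater than one.

The sequence is thus infinite, and it converges to a point with $p=0$ and $h>0$. Lowering all the $h_i$ by the same small amount changes $u$ by a multiple of $(1,\dots,1)$. This preserves feasibility and increases the objective function, so the limit is not optimal. ∎

In the first iteration of example (i), the candidates $p_0$ and $p_1$ have the ratios $-6$ and $-3$. Rule E selects $p_1$, and the method reaches the optimal solution after two more steps.
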